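\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\textbf{Co-radiant set-valued mappings: the exact range and the optimal
size of elementary representations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Jord\'an and Mart\'{\i}nez-Legaz proved that the upper semicontinuous
increasing co-radiant mappings from $\R^n_+$ into $\R^m_+$ with nonempty compact
normal values are the intersections of certain elementary mappings, built from
min-type and max-type functions. We determine all pairs of Banach lattices for
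which such a representation holds, both for compact-valued mappings and for
mappings with a closed graph. In the Euclidean case we show that $N$ elementary
mappings suffice for a relative error of $6N^{-1/(n+m-1)}$ on the whole graph.
This bound is optimal up to a factor independent of $n$, $m$ and $N$, and no
family definable in an o-minimal structure gives a better exponent.
\end{abstract}

\section{Introduction}

This work concerns the representation of increasing co-radiant (ICR) set-valued
mappings by elementary ones. ICR mappings with normal values describe
multiple-output technologies with free disposal and nonincreasing returns to
scale. They were introduced by Jord\'an and Mart\'{\i}nez-Legaz \cite{JML},
following the single-valued theory of \cite{MRS,Rubinov}. According to
\cite[Theorem 38]{JML}, a mapping $F:\R^n_+\rightrightarrows\R^m_+$ is ICR and
upper semicontinuous, with nonempty compact normal values, exactly when it is
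the intersection of a nonempty family of mappings
\begin{equation}\label{Delta}
\Delta_{\ell,k,c}(x):=\Big\{y\in\R^m_+:\
\max\big\{\max_j y_j,\min_{j:\,\ell_j>0}\ell_jy_j\big\}
\le\max\big\{c,\max_ik_ix_i\big\}\Big\},
\end{equation}
where $\ell\in\R^m_+\setminus\{0\}$, $k\in\R^n_+$ and $c\ge0$. Mappings with a
closed graph are represented in \cite[Theorem 34]{JML} through a different
family. We answer two questions about these representations: in which spaces
they are valid, and how many elementary mappings they require.

Extensions to infinite dimensions are anticipated in \cite{JML}, and we obtain
one by allowing arbitrary increasing superlinear and sublinear functions in
place of the minimum and the maximum (Theorem \ref{general}). The
representation by min-type and max-type functions, however, fails already in
Hilbert space. Our first main results characterize the Banach lattices $X$ of
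inputs and $Y$ of outputs for which it survives. For mappings with a closed
graph, it holds if and only if $X$ is lattice isomorphic to an AM-space and $Y$
satisfies a corresponding condition on its order intervals (Theorem
\ref{rangeclosed}). In all other cases, even the totality of the irreducible
mappings fails to generate the class. For compact-valued mappings the answer is
different, and depends on the number of atoms of $Y$ (Theorem
\ref{rangecompact}).

Our other main results keep the hypotheses of \cite{JML} and strengthen its
conclusion. Put $d:=n+m-1$. Every ICR mapping with normal values and a closed
graph is approximated by an intersection of at most $N$ elementary mappings
with a relative error of at most $6N^{-1/d}$, at all scales and up to the
boundary of the orthant (Theorem \ref{upper}). Letting $N\to\infty$ recovers
the representation by the mappings (\ref{Delta}). The constant $6$ cannot be
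replaced by one smaller than $1/24$, for any $n$, $m$ and $N$. Moreover, the
exponent cannot be improved by using another semialgebraic, or even o-minimal,
family of mappings (Theorem \ref{lower}).

Single-valued monotonic analysis in infinite dimensions is developed in
\cite{DMR,DM}, with elementary functions that are defined directly from the
order and need not be continuous. Closed radiant sets were separated from
points by continuous superlinear functions in \cite{Zaffaroni}, and our Lemma
\ref{separation} is an ordered version of that idea. Garc\'{\i}a-Casta\~no and
Melguizo-Padial \cite{GM} have recently obtained such separation within
prescribed families, as well as finite approximations of co-radiant sets; their
compactness argument does not bound the number of pieces. The link between
irreducible elements and open filters comes from lattice theory \cite{Gierz},
and our conditions on $X$ and $Y$ are related to the small semilattices of
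Lawson \cite{Lawson}. Rounding to a grid is a classical device for
approximating Pareto sets \cite{PY}. Lower bounds for a related problem, the
approximation of semiconvex functions by maxima of quadratics, appear in
\cite{GMQ}.

Section 2 gathers the facts we need on set-valued mappings and Banach lattices.
Elementary and irreducible mappings are studied in Section 3. The
representation theorems are proved in Section 4, and the estimates for finite
intersections in Section 5.

\bigskip

\textbf{Notations}

\bigskip

Throughout, $X$ and $Y$ are real Banach spaces ordered by nonzero closed convex
pointed cones $X_+$ and $Y_+$. We give $X\times Y$ the maximum norm and write
$Z_+:=X_+\times Y_+$, $B_X^+:=\{x\in X_+:\|x\|\le1\}$ and
$[0,b]:=\{y:0\le y\le b\}$. The graph of $F:X_+\rightrightarrows Y_+$ is
$gr(F)\subset Z_+$. Inclusions and intersections of mappings refer to their
graphs; the empty intersection is the constant mapping $Y_+$. For nonempty
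bounded sets $K$, $L$ of continuous linear functionals, we put
\[
p_K(x):=\sup_{\phi\in K}\phi(x),\qquad q_L(y):=\inf_{\psi\in L}\psi(y).
\]
The set of positive functionals on $X$ of norm at most $1$ is $P_X$. If $X$ is
a Banach lattice, $H_X$ consists of the lattice homomorphisms in $P_X$, that
is, of the $\phi\in P_X$ with $\phi(u\vee v)=\max\{\phi(u),\phi(v)\}$ for all
$u,v$. Both sets contain $0$.

\section{Preliminaries}

The notions of \cite{JML} make sense for arbitrary cones.

\begin{definition}
A set $C\subset Y_+$ is \textbf{normal} if $[0,y]\subset C$ for all $y\in C$. A
mapping $F:X_+\rightrightarrows Y_+$ with a nonempty graph is \textbf{ICR} if
\[
F(x)\subset F(x')\quad\text{and}\quad tF(x)\subset F(tx)
\qquad\text{whenever }0\le x\le x',\ t\in(0,1].
\]
We denote by $\cF$ the class of ICR mappings with normal values and a closed
graph, and by $\cF_c$ the class of upper semicontinuous (u.s.c.) ICR mappings
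with nonempty compact normal values.
\end{definition}

\begin{proposition}\label{usc}
\cite[Theorem 17.20]{AB} A mapping $F:X_+\rightrightarrows Y_+$ is u.s.c.\ and
compact-valued if and only if, whenever $x_i\to x$ and $y_i\in F(x_i)$, a
subsequence of $(y_i)$ converges to a point of $F(x)$.
\end{proposition}

In particular, $\cF_c\subset\cF$. We will also use the formula
\begin{equation}\label{HB}
p_{P_X}(u)=\inf\{\|w\|:w\ge u\}\qquad(u\in X).
\end{equation}
It follows from the Hahn--Banach theorem, since the right-hand side is
sublinear and its linear minorants are exactly the members of $P_X$.

A Banach lattice is an AM-space if $\|u\vee v\|=\max\{\|u\|,\|v\|\}$ for all
$u,v\ge0$. By Kakutani's theorem \cite{Kakutani}, every AM-space is lattice
isometric to a sublattice of some $C(\Omega)$ with $\Omega$ compact. The next
construction is a standard way of comparing a lattice norm with an AM-norm.

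\begin{definition}
For $u$ in a Banach lattice, we set
\[
\|u\|_M:=\inf\Big\{\max_i\|u_i\|:\ r\ge1,\ u_i\ge0,\
|u|=u_1\vee\dots\vee u_r\Big\}.
\]
If $X$ and $Y$ are Banach lattices, a subset of $Z_+$ is
\textbf{$M$-closed} if it is closed in $Z_+$ for the seminorm
$\max\{\|x\|_M,\|y\|_M\}$.
\end{definition}

\begin{proposition}\label{Mnorm}
Let $X$ be a Banach lattice.
\begin{itemize}
\item[(i)] $\|\cdot\|_M$ is a lattice seminorm, $\|\cdot\|_M\le\|\cdot\|$, and
$\|u\vee v\|_M=\max\{\|u\|_M,\|v\|_M\}$ for $u,v\ge0$.
\item[(ii)] $p_{H_X}(u)=\|u^+\|_M$ for every $u\in X$.
\item[(iii)] $X$ is lattice isomorphic to an AM-space if and only if
$\|\cdot\|_M$ is equivalent to the norm.
\item[(iv)] If every norm bounded sequence in $X$ is order bounded, then $X$ is
lattice isomorphic to an AM-space.
\end{itemize}
\end{proposition}

\begin{proof}
(i) If $0\le w\le\bigvee_iu_i$, then $w=\bigvee_i(w\wedge u_i)$, which gives
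monotonicity. Homogeneity, the inequality and the formula for $u\vee v$ are
then clear. For $u,v\ge0$ and $\theta\in(0,1)$ one has
$u+v\le\frac u\theta\vee\frac v{1-\theta}$. Taking seminorms and the infimum
over $\theta$ yields the triangle inequality.

(ii) If $\phi\in H_X$ and $u^+=\bigvee_iu_i$, then
$\phi(u)\le\max_i\phi(u_i)\le\max_i\|u_i\|$. Conversely, suppose
$\|u^+\|_M>0$. The completion of $X/\ker\|\cdot\|_M$ is an AM-space, so there
is a lattice homomorphism $T:X\to C(\Omega)$ with $\|Tw\|_\infty=\|w\|_M$ for
all $w$. The functionals $w\mapsto(Tw)(\omega)$ belong to $H_X$, and their
supremum at $u$ is $\|u^+\|_M$.

(iii) Sufficiency follows from (i). If $\|\cdot\|'\le\|\cdot\|$ is an
equivalent AM-norm, the definition gives $\|\cdot\|'\le\|\cdot\|_M$.

(iv) Otherwise there are $w_i\ge0$ with $\|w_i\|_M<1$ and $\|w_i\|\to\infty$.
Each $w_i$ is a finite supremum of elements of $B_X^+$. These countably many
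elements have an upper bound, which dominates every $w_i$. This is impossible.
\end{proof}

By an atom of a Banach lattice $Y$ we mean a vector $e\ge0$ with $\|e\|=1$ and
$[0,e]=\{te:0\le t\le1\}$. Distinct atoms are disjoint, so their distance is at
least $1$. We set
\[
Y_0:=\{y\in Y:[0,|y|]\text{ is compact}\}.
\]
Every compact normal set is contained in $Y_0$.

\begin{proposition}\label{atoms}
Let $Y$ be a Banach lattice. Then $Y_0$ is a closed ideal, equal to the closed
linear span of the atoms of $Y$. If $0\le v_i\le b\in Y_0$ and
$\|v_i\|_M\to0$, then $\|v_i\|\to0$.
\end{proposition}

\begin{proof}
For $u,v\ge0$ one has $[0,u+v]=[0,u]+[0,v]$, and each $w\in[0,v]$ is within
$\|u-v\|$ of $w\wedge u\in[0,u]$. Hence $Y_0$ is a closed ideal. Its atoms are
those of $Y$. A Banach lattice with compact order intervals is atomic and has
an order continuous norm \cite[Theorem 6.1]{Wnuk}. Thus $Y_0$ is the closed
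span of its atoms, and every nonzero $v\ge0$ in $Y_0$ dominates a positive
multiple of an atom $e$. As $\|e\|_M=1$, we get $\|v\|_M>0$. Therefore $0$ is
the only possible cluster point of $(v_i)$ in the compact set $[0,b]$.
\end{proof}

\section{Elementary and Irreducible ICR Mappings}

The properties defining $\cF$ can be expressed through a single preorder on
$Z_+$:
\[
(x',y')\preceq(x,y)\iff x'\ge tx\text{ and }y'\le ty\text{ for some }t\in[0,1].
\]
The set ${\downarrow}z:=\{z'\in Z_+:z'\preceq z\}$ is closed, by the
compactness of $[0,1]$. We call $A\subset Z_+$ a lower set if
${\downarrow}z\subset A$ for all $z\in A$.

\begin{proposition}\label{lowerset}
A mapping belongs to $\cF$ if and only if its graph is a nonempty closed lower
set. In that case the graph contains $X_+\times\{0\}$.
\end{proposition}

\begin{proof}
If $F\in\cF$ and $z\in gr(F)$, then $tz\in gr(F)$ for $t\in(0,1]$, and also for
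$t=0$ by closedness. As $F$ is increasing and has normal values,
${\downarrow}z\subset gr(F)$. The converse is immediate, and
$X_+\times\{0\}\subset{\downarrow}z$ for every $z$.
\end{proof}

Thus $\cF$ is stable under intersections and finite unions. By Proposition
\ref{usc}, a member of $\cF$ contained in a member of $\cF_c$ belongs to
$\cF_c$.

\begin{definition}
Let $K\subset X^*$ and $L\subset Y^*$ be nonempty bounded sets of positive
functionals, let $c\ge0$, and put $h_{K,c}:=\max\{c,p_K\}$. The mapping
\[
E_{L,K,c}(x):=\{y\in Y_+:q_L(y)\le h_{K,c}(x)\}
\]
is called \textbf{elementary}. It is a \textbf{min-max mapping} if $X$ and $Y$
are Banach lattices and $K$ and $L$ consist of lattice homomorphisms. Its
\textbf{truncation} by a nonempty compact normal set $C\subset Y_+$ is the
mapping
\[
x\mapsto E_{L,K,c}(x)\cap h_{K,c}(x)\,C.
\]
\end{definition}

The real lattice homomorphisms of $\R^n$ are the nonnegative multiples of the
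coordinates. Hence, apart from the constant $\R^m_+$, the min-max mappings
between Euclidean orthants are given by the inequalities
\[
\min_{j:\,\ell_j>0}\ell_jy_j\le\max\{c,\max_ik_ix_i\}.
\]
The truncation of such a mapping by the cube $[0,R]^m$, $R>0$, is
$\Delta_{R\ell,Rk,Rc}$.

The next notion describes indecomposable mappings without reference to any
formula.

\begin{definition}
A mapping $E\in\cF$ is \textbf{irreducible} if $E=F_1\cap F_2$, with
$F_1,F_2\in\cF$, implies $E=F_1$ or $E=F_2$.
\end{definition}

\begin{proposition}\label{prime}
For $E\in\cF$ and $U:=Z_+\setminus gr(E)$, the following are equivalent:
\begin{itemize}
\item[(i)] $E$ is irreducible.
\item[(ii)] Every nonempty finite subset of $U$ has a $\preceq$-lower bound in
$U$.
\item[(iii)] If $F_1,\dots,F_r\in\cF$ $(r\ge1)$ and
$F_1\cap\dots\cap F_r\subset E$, then $F_i\subset E$ for some $i$.
\end{itemize}
\end{proposition}

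\begin{proof}
If $z_1,z_2\in U$ have no common lower bound in $U$, then
\[
gr(E)=(gr(E)\cup{\downarrow}z_1)\cap(gr(E)\cup{\downarrow}z_2),
\]
so $E$ is not irreducible. By induction, (i) implies (ii). If (ii) holds and
there are $z_i\in gr(F_i)\cap U$ for all $i$, a common lower bound in $U$
belongs to every $gr(F_i)$. This proves (iii), which clearly implies (i).
\end{proof}

\begin{proposition}\label{elementary}
Elementary mappings belong to $\cF$, and their truncations belong to $\cF_c$.
Every min-max mapping is irreducible.
\end{proposition}

\begin{proof}
The functions $p_K$ and $q_L$ are increasing, positively homogeneous and
Lipschitz, and $th_{K,c}(x)\le h_{K,c}(tx)$ for $t\in[0,1]$. Hence
$E_{L,K,c}\in\cF$ and, by Proposition \ref{usc}, the mapping
$x\mapsto h_{K,c}(x)C$ belongs to $\cF_c$. So does their intersection.

Let $(x_1,y_1)$ and $(x_2,y_2)$ lie outside the graph of a min-max mapping
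$E_{L,K,c}$. Put $s:=\min_iq_L(y_i)>c$ and $t_i:=s/q_L(y_i)$. The point
\[
(x,y):=(t_1x_1\vee t_2x_2,\ t_1y_1\wedge t_2y_2)
\]
is a common lower bound. Since $p_K$ preserves finite suprema and $q_L$
preserves finite infima, $q_L(y)=s>h_{K,c}(x)$. Proposition \ref{prime}
applies.
\end{proof}

Irreducibility forces a strong form of closedness. This is the source of the
obstruction in infinite dimensions.

\begin{proposition}\label{irrclosed}
If $X$ and $Y$ are Banach lattices, every irreducible $E\in\cF$ has an
$M$-closed graph.
\end{proposition}

\begin{proof}
Let $(a,b)\in U:=Z_+\setminus gr(E)$, and let $\delta>0$ be its distance to
$gr(E)$. Take $(x,y)\in Z_+$ with $\|x-a\|_M<\delta$ and $\|y-b\|_M<\delta$. We
must show that $(x,y)\in U$. Write
\[
(x-a)^+=\bigvee_iu_i,\qquad(b-y)^+=\bigvee_jv_j,
\]
with finitely many $u_i,v_j\ge0$ of norm less than $\delta$. Since $v_j\le b$,
all the points $(a+u_i,b-v_j)$ belong to $U$. By Proposition \ref{prime}, there
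are $(x',y')\in U$ and $t_{ij}\in[0,1]$ such that
\[
x'\ge t_{ij}(a+u_i),\qquad y'\le t_{ij}(b-v_j)\qquad\text{for all }i,j.
\]
Put $t:=\min_i\max_jt_{ij}$. Every row of the matrix $(t_{ij})$ has an entry
$\ge t$, and every column has an entry $\le t$. Therefore $x'\ge t(a+u_i)$ for
all $i$, and $y'\le t(b-v_j)$ for all $j$. It follows that
\[
x'\ge t(a\vee x)\ge tx,\qquad y'\le t(b\wedge y)\le ty.
\]
Thus $(x',y')\preceq(x,y)$. As $gr(E)$ is a lower set, $(x,y)\in U$.
\end{proof}

The following result will supply the truncating sets.

\begin{proposition}\label{ball}
Let $F\in\cF_c$. Then $F(B_X^+)$ is contained in a compact normal set in each
of these cases:
\begin{itemize}
\item[(i)] $X_+$ has an interior point.
\item[(ii)] $Y$ is finite dimensional.
\item[(iii)] $X$ and $Y$ are Banach lattices, and every norm bounded sequence
in $X$ is order bounded.
\end{itemize}
\end{proposition}

\begin{proof}
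(i) The set $B_X^+$ has an upper bound $u$, and $F(B_X^+)\subset F(u)$.

(ii) By upper semicontinuity at $0$, the set $F(\delta B_X^+)$ is bounded for
some $\delta\in(0,1]$. So $F(B_X^+)\subset\delta^{-1}F(\delta B_X^+)$ is
bounded. It therefore lies in the compact interval $[0,w]$, where $w$ is a
large multiple of a relative interior point of $Y_+$.

(iii) If $y_i\in F(x_i)$ with $x_i\in B_X^+$, and $u$ is an upper bound of
$(x_i)$, then all the $y_i$ lie in the compact set $F(u)$. Hence the closure of
$F(B_X^+)$ is compact. It is normal, because $y_i\to y$ and $0\le v\le y$ imply
$y_i\wedge v\to v$.
\end{proof}

We note for later use that, if $F\in\cF$ and $F(B_X^+)\subset C$, then
\begin{equation}\label{trunc}
0\le x\le u,\quad t\ge\max\{1,\|u\|\}\quad\Longrightarrow\quad
F(x)\subset F(u)\subset tF(u/t)\subset tC.
\end{equation}

\section{Representations of ICR Mappings in Ordered Banach Spaces}

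One separation argument serves for both kinds of elementary mappings. Let
$(\Phi,\Psi)$ be either $(P_X,P_Y)$ or, for Banach lattices, $(H_X,H_Y)$.

\begin{lemma}\label{separation}
Let $F\in\cF$, $(a,b)\in Z_+$ and $\gamma>0$. Suppose that no sequence
$(x_i,y_i)\in gr(F)$ satisfies
\begin{equation}\label{approach}
p_\Phi(x_i-a)\to0\qquad\text{and}\qquad p_\Psi(b-y_i)\to0.
\end{equation}
Then there is an elementary mapping $E_{L,K,c}\supset F$ with
$b\notin E_{L,K,c}(a)$ and
\[
h_{K,c}(x)\ge\gamma\max\{1,p_\Phi(x)\}\qquad(x\in X_+).
\]
If $(\Phi,\Psi)=(H_X,H_Y)$, it can be chosen to be a min-max mapping.
\end{lemma}

\begin{proof}
There is $\delta>0$ such that no $(x,y)\in gr(F)$ satisfies both
$p_\Phi(x-a)\le\delta$ and $p_\Psi(b-y)\le\delta$. Since $(a,0)\in gr(F)$, we
have $\|b\|\ge p_\Psi(b)>\delta$. Define $c:=1-\delta/\|b\|\in(0,1)$ and
\[
K:=\Big\{\frac{\phi}{\phi(a)+\delta}:\phi\in\Phi\Big\},\qquad
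L:=\Big\{\frac{\psi}{\psi(b)}:\psi\in\Psi,\ \psi(b)>\delta\Big\}.
\]
These sets are nonempty and bounded by $1/\delta$. As $q_L(b)=1$ and
$p_K(a)\le\|a\|/(\|a\|+\delta)<1$, we have $b\notin E_{L,K,c}(a)$.

Suppose that $q_L(y)>h_{K,c}(x)$ for some $(x,y)\in gr(F)$. Multiplying this
point by $c/q_L(y)\in(0,1)$, we get a point of $gr(F)$, still denoted by
$(x,y)$, with $p_K(x)<c=q_L(y)$. Then $\phi(x-a)\le\delta$ for all
$\phi\in\Phi$. If $\psi\in\Psi$ and $\psi(b)>\delta$, then
$\psi(b-y)\le(1-c)\psi(b)\le\delta$. For the other $\psi\in\Psi$ we have
$\psi(b-y)\le\psi(b)\le\delta$. This contradicts the choice of $\delta$, so
$F\subset E_{L,K,c}$.

Finally, $h_{K,c}\ge\max\{c,p_\Phi/(\|a\|+\delta)\}$ on $X_+$. Multiplying $L$,
$K$ and $c$ by one large constant leaves the mapping unchanged and gives the
required inequality.
\end{proof}

We first apply the lemma with all positive functionals.

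\begin{theorem}\label{general}
\hfill
\begin{itemize}
\item[(i)] If $Y$ is a Banach lattice, a mapping belongs to $\cF$ if and only
if it is an intersection of elementary mappings.
\item[(ii)] For arbitrary cones, every $F\in\cF_c$ is an intersection of
elementary mappings.
\item[(iii)] A mapping $F$ is the intersection of a nonempty family of
truncated elementary mappings if and only if $F\in\cF_c$ and $F(B_X^+)$ is
contained in a compact normal set. The last condition is redundant in the cases
of Proposition \ref{ball}.
\end{itemize}
\end{theorem}

\begin{proof}
(i), (ii) Intersections of elementary mappings belong to $\cF$. Conversely, it
suffices to show that (\ref{approach}), with $(\Phi,\Psi)=(P_X,P_Y)$, implies
$b\in F(a)$. By (\ref{HB}), there are $u_i\to0$ and $v_i\to0$ with
$x_i\le a+u_i$ and $b\le y_i+v_i$. Then $a+u_i\in X_+$ and $y_i\in F(a+u_i)$.
In case (i), $y_i\wedge b\in F(a+u_i)$ and $0\le b-y_i\wedge b\le|v_i|$, so
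$b\in F(a)$ by the closedness of the graph. In case (ii), a subsequence of
$(y_i)$ converges to some $y\in F(a)$. Since $b\le y$, again $b\in F(a)$.

(iii) Necessity follows from Proposition \ref{elementary} and the boundedness
of $h_{K,c}$ on $B_X^+$. For sufficiency, let $C\supset F(B_X^+)$ be compact
and normal, and use $\gamma=2$ in the proof of (ii). Each resulting mapping has
$h_{K,c}(x)>\max\{1,p_{P_X}(x)\}$. By (\ref{HB}) and (\ref{trunc}),
$F(x)\subset h_{K,c}(x)C$. Hence the truncations by $C$ still contain $F$.
\end{proof}

Some hypothesis on $Y$ is needed in (i). Let $S$ be a nonexposed face of a
finite dimensional cone $Y_+$, and let $F\equiv S$. If $F\subset E_{L,K,c}$,
then $q_L$ is bounded on the cone $S$, so it vanishes there. Some
$\psi\in\overline L$ then vanishes at a relative interior point of $S$, hence
on the smallest exposed face $S'\supsetneq S$. Thus $S'\subset E_{L,K,c}(x)$
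for all $x$.

We now identify the mappings generated by the min-max ones.

\begin{theorem}\label{Mclosed}
Let $X$ and $Y$ be Banach lattices. For $F:X_+\rightrightarrows Y_+$, the
following are equivalent:
\begin{itemize}
\item[(i)] $F$ is an intersection of min-max mappings.
\item[(ii)] $F$ is an intersection of irreducible members of $\cF$.
\item[(iii)] $F\in\cF$ and $gr(F)$ is $M$-closed.
\end{itemize}
\end{theorem}

\begin{proof}
Propositions \ref{elementary} and \ref{irrclosed} give
(i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume (iii), and suppose that
(\ref{approach}) holds with $(\Phi,\Psi)=(H_X,H_Y)$. The points
\begin{equation}\label{modified}
(x_i\vee a,\ y_i\wedge b)=\big(a+(x_i-a)^+,\ b-(b-y_i)^+\big)
\end{equation}
belong to $gr(F)$. By Proposition \ref{Mnorm}(ii), they converge to $(a,b)$ for
the seminorms $\|\cdot\|_M$, so $(a,b)\in gr(F)$. Lemma \ref{separation}
therefore applies at every point outside the graph, which proves (i).
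\end{proof}

This leads to our first main result.

\begin{theorem}\label{rangeclosed}
For Banach lattices $X$ and $Y$, the following are equivalent:
\begin{itemize}
\item[(i)] Every $F\in\cF$ is an intersection of min-max mappings.
\item[(ii)] Every $F\in\cF$ is an intersection of irreducible members of $\cF$.
\item[(iii)] $X$ is lattice isomorphic to an AM-space, and every order bounded
sequence $(v_i)$ in $Y_+$ with $\|v_i\|_M\to0$ satisfies $\|v_i\|\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{Mclosed}, both (i) and (ii) say that all members of $\cF$ have
$M$-closed graphs. Assume (iii), and let $(x_i,y_i)\in gr(F)$ converge to
$(a,b)\in Z_+$ for the seminorms $\|\cdot\|_M$. Since
$(b-y_i)^+\in[0,b]$, the points (\ref{modified}) converge to $(a,b)$ in norm.
Hence $(a,b)\in gr(F)$.

If the condition on $X$ fails, there are $x_i\ge0$ with $\|x_i\|=1$ and
$\|x_i\|_M\to0$. The mapping $F(x):=\{y\in Y_+:\|y\|\le\|x\|\}$ belongs to
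$\cF$. For a unit vector $b\in Y_+$, its graph contains every $(x_i,b)$ but not
$(0,b)$, so it is not $M$-closed.

If the condition on $Y$ fails, there are $b\in Y_+$, $\eta>0$ and
$v_i\in[0,b]$ with $\|v_i\|_M\to0$ and $\|v_i\|\ge\eta$. The set
\[
S:=\{y\in Y_+:\|(b-y)^+\|\ge\eta\}
\]
is closed and normal, and it contains every $b-v_i$ but not $b$. The constant
mapping $S$ belongs to $\cF$, and its graph is not $M$-closed.
\end{proof}

\begin{corollary}
Let $X=L^p(\mu)$ and $Y=L^q(\nu)$ be infinite dimensional, with $\mu,\nu$
$\sigma$-finite and $1\le p,q\le\infty$. The min-max mappings generate $\cF$ if
and only if $p=\infty$ and, in addition, $q=\infty$ or $\nu$ is purely atomic.
\end{corollary}

\begin{proof}
Spaces $L^\infty$ are AM-spaces. If $p<\infty$, a sum $u$ of $r$ disjoint
positive unit vectors has $\|u\|=r^{1/p}$ and $\|u\|_M\le1$. Let $q<\infty$. If
$\nu$ is purely atomic, then $Y=Y_0$ and Proposition \ref{atoms} applies.
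Otherwise there is a set of finite positive measure that has finite partitions
into pieces of arbitrarily small measure. Its indicator $v\neq0$ has
$\|v\|_M=0$.
\end{proof}

Our second main result gives the exact range of validity of
\cite[Theorem 38]{JML}. Recall that the intersection of a nonempty family of
truncated min-max mappings always belongs to $\cF_c$.

\begin{theorem}\label{rangecompact}
Let $X$ and $Y$ be Banach lattices. Every $F\in\cF_c$ is an intersection of
truncated min-max mappings if and only if one of the following holds:
\begin{itemize}
\item[(a)] $Y$ has no atoms.
\item[(b)] $Y$ has finitely many atoms, and $X$ is lattice isomorphic to an
AM-space.
\item[(c)] Every norm bounded sequence in $X$ is order bounded.
\end{itemize}
In these cases $F(B_X^+)$ lies in a compact normal set, and any such set can be
used for all the truncations.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} If $Y$ has no atoms, then $\{0\}$ is the only nonempty
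compact normal set, and the assertion is trivial. Suppose that $Y_0\ne\{0\}$
and that (b) or (c) holds. By Proposition \ref{Mnorm}, there is $\gamma\ge1$
with $\|\cdot\|\le\gamma\|\cdot\|_M$ on $X$. Let $F\in\cF_c$. Its values lie in
the ideal $Y_0$, which is finite dimensional in case (b). By Proposition
\ref{ball}, there is a compact normal set $C\supset F(B_X^+)$; fix any such
set.

Consider the points $(a,b)\in Z_+\setminus gr(F)$ with $b\in Y_0$. They exist,
since $F$ has bounded values. If (\ref{approach}) held at such a point with
$(\Phi,\Psi)=(H_X,H_Y)$, the points (\ref{modified}) would converge to $(a,b)$
in norm, by Proposition \ref{atoms}. This is impossible, as $gr(F)$ is closed.
So Lemma \ref{separation} provides a min-max mapping $E_{L,K,c}\supset F$ with
$b\notin E_{L,K,c}(a)$ and $h_{K,c}(x)\ge\max\{1,\|x\|\}$. By (\ref{trunc}),
its truncation by $C$ contains $F$. All these truncations have their values in
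$Y_0$, so their intersection is $F$.

\emph{Necessity.} Assume that the representation holds and that $Y$ has an atom
$e$. The mapping $x\mapsto[0,\|x\|e]$ belongs to $\cF_c$, so it is contained in
a truncated min-max mapping. Hence $\|x\|\le R\max\{c,p_K(x)\}$ on $X_+$, for
some constants $R,c$ and a bounded set $K$ of lattice homomorphisms. Replacing
$x$ by $tx$ and letting $t\to\infty$, we get
$\|x\|\le Rp_K(x)\le R'\|x\|_M$ for a constant $R'$. Thus $X$ is lattice
isomorphic to an AM-space.

Suppose now that $Y$ has distinct atoms $e_1,e_2,\dots$, and that some norm
bounded sequence $(u_j)$ in $X$ is not order bounded. The increasing sequence
$a_j:=|u_1|\vee\dots\vee|u_j|$ has no upper bound. It is norm bounded, by the
preceding paragraph. Define
\[
F(x):=\{se_j:\ j\ge1,\ 0\le s\le1,\ sa_j\le x\}.
\]
This mapping is ICR and has nonempty normal values. Let $x_i\to x$ and
$y_i=s_ie_{j_i}$, with $s_i\in[0,1]$ and $s_ia_{j_i}\le x_i$. Passing to a
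subsequence, assume that $s_i\to s$ and that either $j_i=j$ is constant or
$j_i\to\infty$. In the first case $sa_j\le x$, so $y_i\to se_j\in F(x)$. In the
second case $sa_j\le x$ for every $j$, which forces $s=0$, so
$y_i\to0\in F(x)$. By Proposition \ref{usc}, $F\in\cF_c$.

Consequently $F(x)\subset h_{K,c}(x)C$ for all $x$, for some $K$, $c$ and
compact normal $C$. As $e_j\in F(a_j)$ and $R:=\sup_jh_{K,c}(a_j)<\infty$, all
the $e_j$ lie in the compact set $RC$. This is impossible, since their mutual
distances are at least $1$.
\end{proof}

For $X=\R^n$, $Y=\R^m$ and $C$ a cube, case (b) is \cite[Theorem 38]{JML}. Case
(c) covers $X=C(\Omega)$ and $X=L^\infty(\mu)$ with an arbitrary $Y$. The
conditions in Theorems \ref{rangeclosed} and \ref{rangecompact} are
independent. For $X=Y=c_0$ only the first representation holds; for $X=\R$ and
$Y=\ell^2\oplus L^2[0,1]$ only the second does; for $X=Y=\ell^2$ both fail.

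\section{Finite Intersections of Elementary Mappings}

From now on $X=\R^n$ and $Y=\R^m$, with the usual order and the maximum norm,
and $d:=n+m-1$. We write $d_\infty(z,A)$ for the distance from $z$ to $A$, and
$\mathbf 1:=(1,\dots,1)$. For $a\in(0,\infty)^n$, $b\in\R^m_+\setminus\{0\}$
and $c\ge0$, consider the min-max mapping
\[
E^{a,b,c}(x):=\Big\{y\in\R^m_+:\ \min_{j:\,b_j>0}\frac{y_j}{b_j}\le
\max\Big\{c,\max_i\frac{x_i}{a_i}\Big\}\Big\}.
\]
For an integer $r\ge1$, let $Q_r$ be the set of integer vectors $(a,b)$ such
that $(a-\mathbf1,b)$ is nonnegative and has norm $r$. Then
\begin{equation}\label{count}
|Q_r|=(r+1)^{d+1}-r^{d+1}\le(d+1)(r+1)^d\le(2r+2)^d.
\end{equation}
These directions serve for all mappings; only the thresholds $c$ have to be
adapted.

\begin{proposition}\label{grid}
Let $F\in\cF$, $\theta\ge0$ and $R(a,b):=\sup\{t\ge0:t(a,b)\in gr(F)\}$. Let
$G$ be the intersection of the mappings $E^{a,b,\max\{R(a,b),\theta\}}$ over
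the $(a,b)\in Q_r$ with $R(a,b)<\infty$. Then $F\subset G$, and
\[
d_\infty(z,gr(F))\le\|z\|/r\qquad\text{for all }z\in gr(G)\text{ with }
\|z\|>r\theta.
\]
\end{proposition}

\begin{proof}
Note that $R(a,b)<\infty$ forces $b\ne0$. Let $(x,y)\in gr(F)$ and
$s:=\min_{j:\,b_j>0}y_j/b_j$. If $s>\max_ix_i/a_i$, then
$s(a,b)\preceq(x,y)$, so $s\le R(a,b)$. This proves $F\subset G$.

Now let $z=(x,y)\in gr(G)$ and $t:=\|z\|/r>\theta$. Set
$a_i:=\lfloor x_i/t\rfloor+1$ and $b_j:=\lfloor y_j/t\rfloor$. Then
$(a,b)\in Q_r$ and $\|z-t(a,b)\|\le t$. If $R(a,b)<\infty$, the inequalities
\[
\max\Big\{\theta,\max_i\frac{x_i}{a_i}\Big\}<t\le
\min_{j:\,b_j>0}\frac{y_j}{b_j}
\]
and $z\in gr(G)$ give $t\le R(a,b)$. So $t\le R(a,b)$ in every case. As $gr(F)$
is a closed lower set, $t(a,b)\in gr(F)$.
\end{proof}

We obtain the following quantitative form of the representation theorems.

\begin{theorem}\label{upper}
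Let $N\ge1$ be an integer.
\begin{itemize}
\item[(i)] Every $F\in\cF$ is contained in an intersection $G$ of at most $N$
min-max mappings such that
\[
d_\infty(z,gr(F))\le6N^{-1/d}\|z\|\qquad\text{for all }z\in gr(G).
\]
\item[(ii)] Every $F\in\cF_c$ is contained in an intersection $G$ of at most
$N$ mappings $\Delta_{\ell,k,c}$ such that
\[
d_\infty(z,gr(F))\le6N^{-1/d}\max\{1,\|z\|\}\qquad\text{for all }z\in gr(G).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $s:=N^{1/d}$. If $s\le6$, the estimates hold on all of $Z_+$, since
$0\in gr(F)$. Otherwise let $r:=\lfloor s/2\rfloor-1$. Then $r>s/2-2>s/6$, and
$|Q_r|\le N$ by (\ref{count}). Proposition \ref{grid} with $\theta=0$ proves
(i).

For (ii), take $\theta=r^{-2}$. The proposition covers the points with
$\|z\|>1/r$, and the others are within $1/r$ of $0\in gr(F)$. By Proposition
\ref{ball} and (\ref{trunc}), there is $\beta>0$ such that
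$\|y\|\le\beta\max\{1,\|x\|\}$ on $gr(F)$. Each $E^{a,b,c}$ that occurs has
$c>0$. Choose $\lambda\ge\beta\max\{1/c,\|a\|\}$, and set $k_i:=\lambda/a_i$,
$\ell_j:=\lambda/b_j$ if $b_j>0$, and $\ell_j:=0$ otherwise. Then
\[
F\subset\Delta_{\ell,k,\lambda c}\subset E^{a,b,c},
\]
so $E^{a,b,c}$ can be replaced by $\Delta_{\ell,k,\lambda c}$.
\end{proof}

Our last main result shows that these estimates are optimal, even among much
larger families. Call a family $(D_\xi)_{\xi\in\Xi}$ of mappings
$\R^n_+\rightrightarrows\R^m_+$, with $\Xi$ a subset of a Euclidean space,
\emph{definable} if $\{(\xi,z):\xi\in\Xi,\ z\in gr(D_\xi)\}$ is definable in an
o-minimal expansion of the real field. Its members need not be ICR. This
includes semialgebraic families and, by \cite{Wilkie}, those described with
exponentials and real powers, such as Cobb--Douglas and CES technologies. We
use only one fact: the sets of a definable family have a uniformly bounded
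number of connected components \cite[Chapter 3, Corollary 3.6]{vdD}.

\begin{theorem}\label{lower}
For every definable family $\mathcal D$ there is $\gamma>0$ with the following
property. For each $N\ge1$ there exists $F\in\cF_c$ such that, whenever
$G\supset F$ is an intersection of at most $N$ members of $\mathcal D$, some
$z\in gr(G)\cap[1,2]^{n+m}$ satisfies
\[
d_\infty(z,gr(F))\ge\gamma N^{-1/d}\|z\|.
\]
For all $n$ and $m$, one can take $\gamma=1/24$ for the min-max mappings and
$\gamma=1/48$ for the mappings $\Delta_{\ell,k,c}$.
\end{theorem}

\begin{proof}
\emph{The construction.} Let $r:=\lfloor3N^{1/d}\rfloor+1\le4N^{1/d}$ and
$\rho:=2^{1/r}$. For $w=(u,v)\in\R^n\times\R^m$, define
\[
\sigma(w):=(n+1)\sum_jv_j-m\sum_iu_i.
\]
On $\{0,\dots,r-1\}^{n+m}$ this function takes at most $(2n+1)mr\le3^dr$
values. Hence it has a constant value $\sigma_0$ on a subset $W$ with
$|W|\ge(r/3)^d>N$. With powers taken coordinatewise, put
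$E_w:=E^{\rho^u,\rho^v,1}$ and
\[
F(x):=[0,2]^m\cap\bigcap_{w\in W}E_w(x).
\]
Then $F\in\cF_c$. For $w\in W$ and $\tau\in(0,1]$, consider the point
\[
z_w^\tau:=(\rho^u,\rho^\tau\rho^v)\in[1,2]^{n+m}.
\]
If $(x,y)\in Z_+$ is at distance less than $\eta:=(\rho^\tau-1)/2$ from it,
then $x_i/\rho^{u_i}<1+\eta<y_j/\rho^{v_j}$ for all $i,j$, so
$(x,y)\notin gr(E_w)$. Using $\ln2>2/3$ and $\|z_w^\tau\|\le2$, we get
\begin{equation}\label{far}
d_\infty(z_w^\tau,gr(F))\ge\eta\ge\frac{\tau\ln2}{2r}\ge
\frac{\tau}{24}N^{-1/d}\|z_w^\tau\|.
\end{equation}

For arbitrary $w=(u,v)$ and $w'=(u',v')$, set
$\theta:=\max\{0,\max_i(u_i'-u_i)\}$. Then $\rho^{w'}\notin gr(E_w)$ exactly
when $\min_j(v_j'-v_j)>\theta$. Moreover,
\[
\sigma(w')-\sigma(w)=(n+1)\sum_j(v_j'-v_j-\theta)
+m\sum_i(\theta-u_i'+u_i)+m\theta.
\]
If $\min_j(v'_j-v_j)\ge\theta$, all the terms on the right are nonnegative.
Their sum then bounds each of the nonnegative numbers $v_j'-v_j$, $\theta$ and
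$\theta-u_i'+u_i$. Therefore
\begin{equation}\label{near}
\min_j(v_j'-v_j)\ge\theta\quad\Longrightarrow\quad
\|w'-w\|\le\sigma(w')-\sigma(w).
\end{equation}

\emph{Min-max mappings.} For distinct $w,w'\in W$, (\ref{near}) gives
$\min_j(v_j'-v_j)<\theta$. These numbers are integers, so
$\min_j(v_j'+1-v_j)\le\theta$, that is, $z_{w'}^1\in gr(E_w)$. By Propositions
\ref{prime} and \ref{elementary}, a min-max mapping containing $F$ contains
either the constant mapping $[0,2]^m$ or one of the $E_w$. Its graph therefore
misses at most one of the points $z_w^1$. Since $|W|>N$, one of these points
belongs to $gr(G)$, and (\ref{far}) gives $\gamma=1/24$.

\emph{The mappings $\Delta_{\ell,k,c}$.} Each of them is an intersection of
$m+1$ min-max mappings. Apply the preceding case with $(m+1)N$ in place of $N$,
and note that $(m+1)^{1/d}\le2$.

\emph{Definable families.} For $\beta>0$, let
\[
\Sigma_\beta:=\Big\{(x,y)\in(0,\infty)^n\times(0,2]^m:\
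\prod_jy_j^{\,n+1}\le\beta\prod_ix_i^{\,m}\Big\}.
\]
The sets $\Sigma_\beta\setminus gr(D)$, with $\beta>0$ and $D\in\mathcal D$,
form a definable family. Let the integer $B\ge1$ bound their numbers of
connected components. Carry out the construction with $BN$ in place of $N$, and
take
\[
\beta:=\rho^{\sigma_0+1/3},\qquad\tau:=\frac1{3(n+1)m}.
\]
The sets $V_w:=\Sigma_\beta\setminus gr(E_w)$, $w\in W$, are open in
$\Sigma_\beta$, their union is $\Sigma_\beta\setminus gr(F)$, and
$z_w^\tau\in V_w$. If $\rho^{w'}\in V_w$, then $\sigma(w')\le\sigma_0+1/3$, so
$\|w'-w\|\le1/3$ by (\ref{near}). Hence the $V_w$ are pairwise disjoint.

If $D\in\mathcal D$ contains $F$, each component of
$\Sigma_\beta\setminus gr(D)$ lies in a single $V_w$. Thus $gr(D)$ misses at
most $B$ of the points $z_w^\tau$. Since $|W|>BN$, one of them belongs to
$gr(G)$. By (\ref{far}), the assertion holds with $\gamma=\tau B^{-1/d}/24$.
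\end{proof}

Measuring the error between graphs is essential, since in general there is no
uniform rate for the distance between values. Take $n=2$, $m=1$ and
$a^i:=(2^{-i},2^{i-N})$ for $0\le i\le N$, and let
$F(x):=[0,2]\cap\bigcap_iE^{a^i,1,1}(x)$. Then $F(a^i)=[0,1]$, whereas
$2\in E^{a^j,1,1}(a^i)$ for $j\ne i$. By Propositions \ref{prime} and
\ref{elementary}, every intersection $G\supset F$ of $N$ min-max mappings has
$2\in G(a^i)$ for some $i$.

\end{document}
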